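# Eliciting Predictions for Sequential Search: The Price of Never Randomizing

Claude

*Autonomous unpublished manuscript*

A decision maker who wants accurate predictions about all of its actions must be prepared to take an action at random. Chen, Kash, Ruberry and Shnayder proved this when only one action is ever tried, and suggested random trials for search problems such as drilling for oil. We determine how far the randomization can be reduced in a search among $k$ sites, advised by one risk-neutral expert who believes the sites are independent and gives every outcome positive probability. It can be removed entirely. A single scoring rule is strictly proper for every deterministic search in which each site is reached after some sequence of outcomes. This includes Weitzman's optimal search whenever every site is worth drilling.

The price is enormous. In a problem with three outcomes and all probabilities at least $1/10$, making a fixed misreport cost the expert one unit requires a range of payments that is a tower of exponentials of height $\Theta(k)$. If the decision maker may abandon the optimal search with probability $\epsilon$, a range of $O(k/\epsilon)$ suffices. We show that this dependence on $\epsilon$ is optimal, up to logarithmic factors, until $1/\epsilon$ reaches such a tower.

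Additional Key Words and Phrases: Decision making, information elicitation, scoring rules, Pandora's box, lower bounds

## 1. INTRODUCTION

A firm wants to develop one oil well and has several sites to choose from. Boreholes are expensive, so it asks a geologist what each site is likely to hold and plans its drilling accordingly. Can it reward an accurate prediction about every site without ever drilling a hole just to test the geologist?

| | Dry (value 0) | Small (value 1) | Large (value 5) |
|---|---|---|---|
| North | 1/2 | 3/10 | 1/5 |
| South | 3/5 | 1/5 | 1/5 |

Fig. 1. A prediction for two sites. If a borehole costs 1 and the firm keeps its best find, it is optimal to drill North, and then South if North is dry.

Chen et al. [2012] showed that the answer is no when exactly one action is tried. Strict incentives then require a randomized decision, except on a nowhere dense set of predictions. The probability $\epsilon$ of acting at random can be arbitrarily small, provided scores are magnified by a factor proportional to $1/\epsilon$. They close by applying the idea to oil: drill one randomly selected site, and then the most promising one.

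A search, however, has randomness of its own. The firm in Figure 1 follows a deterministic plan, yet it drills each site with positive probability. It is tempting to use these probabilities in place of the decision maker's coin flips. The difficulty is that the decision maker does not know them. The chance of reaching South is one of the numbers being elicited, and by misreporting the expert can change both that estimate and the order of drilling.

We show that this difficulty can be overcome, and we determine the cost. Throughout, the expert is risk neutral, regards the sites as independent, and gives every outcome positive probability.

1. One scoring rule is strictly proper for every decision rule whose plans can reach each site (Theorem 4.1). In particular, if every site is worth drilling, the firm can always run the optimal search and still elicit the entire prediction.

2. Consider the problem of Figure 1 with $k$ sites, all worth drilling, and all probabilities at least $1/10$. Require strict properness, and require that misreporting a probability by four percentage points or more cost the expert at least one unit. For large $k$, the smallest range of payments that achieves this under the optimal search lies between
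$$\operatorname{tow}(\lfloor k/800\rfloor)\quad\text{and}\quad \operatorname{tow}(k+\log^*k+O(1)),$$
where $\operatorname{tow}(h)$ is a tower of $h$ exponentials (Theorem 5.1).

3. In the same problem, departing from the optimal search with probability $\epsilon$ requires a range of at least the smaller of $\operatorname{tow}(\lfloor k/800\rfloor)$ and $\epsilon^{-1}/\operatorname{polylog}(1/\epsilon)$ (also Theorem 5.1). So the factor $1/\epsilon$ of Chen et al. is nearly optimal for all but tower-small $\epsilon$, even though $\epsilon=0$ is feasible.

Two short propositions mark the limits of these results. In the drilling problem the first result has no analogue for decision markets, and with only two outcomes the tower collapses to a single exponential.

## 2. BACKGROUND AND RELATED WORK

A scoring rule is strictly proper if an expert's expected score is uniquely maximized by reporting its beliefs. Such rules correspond to strictly convex functions [Savage 1971; Gneiting and Raftery 2007]. Because any rule can be rescaled, the strength of its incentives must be measured against the range of its payments, as in Li et al. [2022].

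Othman and Sandholm [2010] studied predictions that determine which action is observed. Chen et al. [2012; 2014] characterized strict properness in that setting and gave the inverse-probability construction that is our starting point. Oesterheld and Conitzer [2020] showed that an expected value maximizer who always takes the recommended action can strictly elicit only that recommendation and its expected value.

Later work avoids randomization by using competing experts [Hudson 2025] or observable proxies [Wang and Pfeiffer 2023]. Boeken et al. [2025] are closest to our concern with unknown probabilities. They show that classical scoring rules can fail when forecasts influence actions, even if every action has positive probability. Their remedies assume a known gap between the values of actions or an unbiased estimate of a divergence, and they give strict incentives on the actions that can be observed. We assume no gap, use one expert, and observe each site at most once.

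Azrieli et al. [2025] characterize what can be elicited from a fixed statistical experiment. A search plan fixed in advance is such an experiment, and any strictly proper score on its leaves would solve our problem. Here the report selects the experiment. The selection we care most about is the optimal search of Weitzman [1979]. Flores et al. [2026] also connect this search with scoring rules. They derive a score for a categorical forecast from search costs, and obtain strictness by drawing the costs at random.

Our construction uses a classical idea from the study of convexifiable preferences: a steep exponential supplies curvature in the direction of a function's gradient (see Kannai [1977]). We apply it once for each site, and our lower bound shows that the resulting tower is unavoidable. We know of no earlier strictly proper rule for the setting of Theorem 4.1, and no earlier tower lower bound for decision scoring rules.

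## 3. A FRAMEWORK FOR SEQUENTIAL DECISION MAKING

This section extends the single-expert model of Chen et al. [2012] to a decision maker who tries several actions in turn. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=e^{\operatorname{tow}(h)}$, and let $\log^*k$ be the least $h$ with $\operatorname{tow}(h)\ge k$.

### 3.1. Predictions and Plans

Let $\mathcal A=\{1,\dots,k\}$ be a set of actions, which we call sites, and let $\mathcal O$ be a set of $m\ge2$ outcomes. A prediction is a matrix $P$ whose row $P_a$ is a distribution over $\mathcal O$. We write $\mathcal P^+$ for the predictions with positive entries. An expert with beliefs $Q$ regards the sites' outcomes as independent, with distributions $Q_a$. Beliefs and reports lie in a common domain $\mathcal D\subseteq\mathcal P^+$.

*Definition 3.1 (Plan).* A plan is a rooted tree. Each internal node is labeled by a site that labels none of its ancestors, and has one child for each outcome. A plan is *covering* if every site labels some node.

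The decision maker executes a plan by drilling the site at the current node and moving to the child for the observed outcome, until it reaches a leaf. Let $\pi^T_a(Q)$ be the probability that plan $T$ drills site $a$ under beliefs $Q$. Whether $a$ is drilled is determined by the outcomes at the other sites, so it is independent of the outcome at $a$.

A *decision rule* $d$ maps each report $P$ to a distribution over plans, selecting $T$ with probability $d_T(P)$. Plans with a single internal node recover the model of Chen et al.

### 3.2. Scoring an Expert

A *decision scoring rule* $s$ assigns a real score to each report, plan and leaf. Let $v_T(Q,P)$ be the expected score of report $P$ under beliefs $Q$ when plan $T$ is executed, and let
$$v(Q,P)=\sum_T d_T(P)\,v_T(Q,P).$$

*Definition 3.2 (Strict Properness and Stakes).* A pair $(d,s)$ is *strictly proper for an expert* if $v(Q,Q)>v(Q,P)$ for all distinct $P,Q\in\mathcal D$. It *has stakes $B$* if, in addition, all scores lie in $[0,B]$ and
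$$v(Q,Q)-v(Q,P)\ge1\qquad\text{whenever }\|P-Q\|_\infty\ge 1/25.$$

### 3.3. The Drilling Problem

In the *drilling problem* the outcomes are the values $0$, $1$ and $5$. Each borehole costs $1$, and the decision maker keeps the best value it has found, initially $0$. The domain $\mathcal D_k$ consists of the predictions in which all entries are at least $1/10$ and every site is worth drilling, meaning $P_{a,1}+5P_{a,5}>1$.

The *reservation value* of site $a$ is the solution $z_a$ of
$$\sum_o P_{a,o}\max\{o-z_a,0\}=1.$$
*Pandora's rule* drills sites in decreasing order of reservation value, breaking ties in any fixed way. It stops when the best value found is at least every remaining reservation value. This maximizes the expected value found minus the drilling costs [Weitzman 1979]. On $\mathcal D_k$ every $z_a$ is positive, so a run of dry holes visits every site and the plan is covering.

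Our negative results use a family of predictions in which all sites are tied. For $x\in[1/3,2/3]^k$, let $R(x)$ have rows
$$R(x)_a=\Big(x_a,\ \frac{7-9x_a}{8},\ \frac{1+x_a}{8}\Big).$$
Each row has entries at least $1/8$, mean at least $7/6$, and reservation value $1/2$. For an ordering $\sigma$ of the sites, let $T_\sigma$ be the plan that drills in that order until it finds a nonzero value. We will use two facts.

**(F1)** For every $x$ and $\sigma$, the matrix $R(x)$ is a limit of predictions in $\mathcal D_k$ for which Pandora's rule selects $T_\sigma$. Indeed, moving a little probability from outcome $1$ to outcome $5$ raises a reservation value continuously and strictly. So the reservation values can be put in any strict order inside $(0,1)$.

**(F2)** Under $R(x)$, the expectation of any function of the leaf of $T_\sigma$ is a linear combination of the *prefix products*
$$1,\quad x_{\sigma(1)},\quad x_{\sigma(1)}x_{\sigma(2)},\quad\dots,\quad x_{\sigma(1)}\cdots x_{\sigma(k)}.$$
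Indeed, the probability of each leaf is a prefix product times an affine function of the next coordinate.

## 4. STRICTLY PROPER SEARCH WITHOUT RANDOMIZATION

In this section we show that covering plans can take the place of decision rules with full support.

THEOREM 4.1 (COVERING PLANS SUFFICE). *There are a decision scoring rule $s$ and a function $g:\mathcal P^+\to\mathbb R$ such that, for every covering plan $T$ and all distinct $P,Q\in\mathcal P^+$,*
$$v_T(Q,P)<v_T(Q,Q)=g(Q).$$
*Hence, on any domain $\mathcal D\subseteq\mathcal P^+$, the pair $(d,s)$ is strictly proper for an expert whenever $d$ selects only covering plans.*

The truthful expected score does not depend on the plan. The decision maker can therefore choose its covering plan after seeing the report, without announcing how it will choose.

### 4.1. Constructing the Scores

Let $\phi(p)=\sum_o1/p_o$. For integers $n\ge m^2$, let $\mathcal P_n$ be the set of predictions with $\phi(P_a)\le n$ for all $a$. These sets increase to $\mathcal P^+$. We construct a rule on each of them here, and the appendix combines these rules to prove Theorem 4.1. Define
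$$C=kmn^k,\qquad \lambda_1=8knC^4,\qquad \lambda_{j+1}=\lambda_je^{2\lambda_j}.$$

PROPOSITION 4.2. *There are a function $G$ on $\mathcal P_n$ and a decision scoring rule with scores of absolute value at most $1+kn^{k+1}$ such that, for every covering plan $T$ and all $P,Q\in\mathcal P_n$,*
$$v_T(Q,Q)=G(Q),\qquad G(Q)-v_T(Q,P)\ge \|Q-P\|^2/\lambda_{k+1}.$$

PROOF. Let $\psi=\phi/n$, which takes values in $[0,1]$ on the rows of $\mathcal P_n$. For such rows $p$ and $q$,
$$\psi(q)-\psi(p)-\nabla\psi(p)\cdot(q-p)=\frac1n\sum_o\frac{(q_o-p_o)^2}{p_o^2q_o}\ge\frac{\|q-p\|^2}{n}.\tag{1}$$

Set $\Phi_j(y)=e^{\lambda_j(y-2)}/\lambda_j$, and define
$$G_0=0,\qquad G_j(P)=\Phi_j\big(\psi(P_j)+G_{j-1}(P)\big),\qquad G=G_k.$$
By induction, the argument of $\Phi_j$ lies in $[0,2]$ and $0<G_j\le1/\lambda_j$.

Fix a report $P$. Let $D_j\in[e^{-2\lambda_j},1]$ be the derivative of $\Phi_j$ at that argument, and let $w_j=D_jD_{j+1}\cdots D_k$, with $w_{k+1}=1$. The recursion for $\lambda_j$ gives
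$$w_1\le w_j\le1,\qquad \frac{w_j}{\lambda_j}\le\frac{w_1}{\lambda_1},\qquad w_1\ge\frac{\lambda_1}{\lambda_{k+1}}.\tag{2}$$

If $o_a$ is the outcome observed at $a$ and $\mathbf e_o$ is the unit vector for $o$, the score is
$$G(P)+\sum_{a\text{ drilled}}\frac{w_a}{\pi_a^T(P)}\,\nabla\psi(P_a)\cdot(\mathbf e_{o_a}-P_a).$$
Every entry of $P$ is at least $1/n$, so $\pi^T_a(P)\ge n^{-k}$ for each site in the plan. Also $|\nabla\psi(p)\cdot(\mathbf e_o-p)|=|\phi(p)-p_o^{-2}|/n\le n$. This proves the bound on the scores.

Now let $T$ be covering, and write
$$t_a=\nabla\psi(P_a)\cdot(Q_a-P_a),\qquad \rho_a=\pi_a^T(Q)/\pi_a^T(P),\qquad\rho_{k+1}=1.$$
Independence gives
$$v_T(Q,P)=G(P)+\sum_a\rho_aw_at_a,$$
and in particular $v_T(Q,Q)=G(Q)$. The factors $\rho_a$ record the error made by using the reported probabilities of drilling. The probability of any event changes by at most $\sum_{a,o}|Q_{a,o}-P_{a,o}|$ between $P$ and $Q$, so
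$$\rho_a\ge1/C,\qquad|\rho_a-1|\le C\|Q-P\|.\tag{3}$$

For every real $y$ and every $r>0$, the tangent to the exponential at $\log r$ and the inequality $\log r\le r-1$ give
$$e^y-1\ge ry-(r\log r-r+1)\ge ry-(r-1)^2.$$
Writing $\Delta_j=G_j(Q)-G_j(P)$, we obtain
$$\Delta_j\ge D_j\Big[r\big(\psi(Q_j)-\psi(P_j)+\Delta_{j-1}\big)-\frac{(r-1)^2}{\lambda_j}\Big].$$
Take $r=\rho_j/\rho_{j+1}$, multiply by $\rho_{j+1}w_{j+1}$, and apply (1):
$$\rho_{j+1}w_{j+1}\Delta_j-\rho_jw_j\Delta_{j-1}\ \ge\ \rho_jw_jt_j+\frac{\rho_jw_j}{n}\|Q_j-P_j\|^2-\frac{w_j(\rho_j-\rho_{j+1})^2}{\lambda_j\rho_{j+1}}.$$
The left sides sum to $G(Q)-G(P)$. By (2) and (3),
$$G(Q)-v_T(Q,P)\ge w_1\Big(\frac1{nC}-\frac{4kC^3}{\lambda_1}\Big)\|Q-P\|^2=\frac{w_1}{2nC}\|Q-P\|^2\ge\frac{\|Q-P\|^2}{\lambda_{k+1}}.\qquad\square$$

### 4.2. Markets Cannot Do the Same

In a decision market, a trader who replaces $P'$ by $P$ receives the difference of their scores, and later traders may change the plan. Following Chen et al. [2012, Definition 3.4], a pair with a deterministic decision rule is *strictly proper for a market* if
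$$v_T(Q,Q)-v_T(Q,P')\ge v_{T'}(Q,P)-v_{T'}(Q,P')\tag{4}$$
for all $Q,P,P'\in\mathcal D$ and all plans $T,T'$ that the rule can select, with strict inequality when $P\ne Q$.

PROPOSITION 4.3. *In the drilling problem with $k\ge2$, no decision scoring rule makes Pandora's rule strictly proper for a market.*

The proof is in the appendix. When one action is tried, working with a single expert relaxes the need to randomize only on a nowhere dense set. In the drilling problem it determines whether optimal search is compatible with strict properness at all.

## 5. THE COST OF NOT RANDOMIZING

Call a decision rule *$\epsilon$-optimal* if, for every report, it selects the plan of Pandora's rule with probability at least $1-\epsilon$. It may do anything with the remaining probability. Let $B(k,\epsilon)$ be the infimum of the stakes of pairs for the drilling problem whose decision rule is $\epsilon$-optimal.

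THEOREM 5.1 (STAKES FOR OPTIMAL SEARCH). *There is an absolute constant $c>0$ such that, for all $k\ge1600$ and $\epsilon\in[0,1]$,*
$$\min\Big\{\operatorname{tow}(\lfloor k/800\rfloor),\ \frac{c}{\epsilon\log^{15}(2/\epsilon)}\Big\}\ \le\ B(k,\epsilon)\ \le\ \min\Big\{\operatorname{tow}(k+\log^*k+O(1)),\ \frac{1250k}{\epsilon}\Big\}.$$
*The terms involving $\epsilon$ are read as $+\infty$ when $\epsilon=0$.*

The lower bound has three steps. First, where sites are tied the expert can steer the search into any order, so its truthful expected score must be convex, up to an error of order $\epsilon$, in many coordinate systems at once. Second, a function with this property cannot grow slowly: the level at which its sublevel sets become wide is far above any level at which they are narrow. Third, we can discard a constant number of coordinates and replace the ratio of these levels by a power of its logarithm. Unless the ratio starts as a tower, repeating the third step contradicts the second.

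### 5.1. Ties Force Many Kinds of Convexity

Fix $L=400$. We work on a cube $[1,2]^{bL}$ whose coordinates are divided into $b$ *blocks* of size $L$.

A *chart* is specified by a list of distinct coordinates $a_1,\dots,a_j$, possibly empty, and signs $\iota_1,\dots,\iota_j\in\{+1,-1\}$. It replaces each $u_{a_i}$ by $u_{a_1}^{\iota_1}\cdots u_{a_i}^{\iota_i}$ and leaves the unlisted coordinates unchanged. A chart $\chi$ is injective. Its image is convex, since bounds on the ratio of two consecutive products are linear inequalities. For $\mu\in[0,1]$ we can therefore define the *$\mu$-mixture* of $u$ and $u'$ in the chart as
$$y=\chi^{-1}\big((1-\mu)\chi(u)+\mu\chi(u')\big).$$
Unlisted coordinates are mixed in the ordinary way. If the last listed coordinate is $a$ and has sign $+1$, then
$$y_a=u_a+\frac{\mu\rho}{1-\mu+\mu\rho}(u'_a-u_a),\qquad\text{where }\rho=\prod_{i<j}(u'_{a_i}/u_{a_i})^{\iota_i}.\tag{5}$$

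*Definition 5.2 (Admissible Function).* A continuous convex function $f$ on the cube is *$\delta$-admissible* if
$$f(y)\le(1-\mu)f(u)+\mu f(u')+\delta$$
whenever $y$ is the $\mu$-mixture of $u$ and $u'$ in some chart.

Let $K_f(\theta)=\{u:f(u)\le\min f+\theta\}$. Write $\bar u_A$ for the mean of the coordinates of $u$ in block $A$. The *width* of $A$ on a compact set is the maximum of $\bar u_A$ on that set minus its minimum.

*Definition 5.3 (Type).* For $\alpha,\beta>0$, a function $f$ on $b$ blocks has *type* $(b,\alpha,\beta,W)$ if

- any two points of $K_f(\alpha)$ differ by at most $1/4$ in each coordinate, and
- every block has width at least $W$ on $K_f(\beta)$.

LEMMA 5.4. *Suppose a pair with an $\epsilon$-optimal decision rule has stakes $B=1/\gamma$, where $\epsilon<\gamma/4$, and let $b=\lfloor k/800\rfloor\ge1$. Then there is a $2\epsilon$-admissible function of type $(b,\gamma/2,1,1)$.*

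PROOF. Divide the scores by $B$, and let $g(x)=v(R(x),R(x))$. We first show that for each $x$ and ordering $\sigma$ there is a linear combination $\ell_{x,\sigma}$ of the prefix products of $\sigma$ such that
$$0\le\ell_{x,\sigma}\le g\le 1,\qquad \ell_{x,\sigma}(x)\ge g(x)-\epsilon,\tag{6}$$
$$\ell_{x,\sigma}(x')\le g(x')-\gamma\quad\text{whenever }\|x'-x\|_\infty>1/25.\tag{7}$$

Take $P^i\to R(x)$ as in (F1), and let $\ell^i(Q)=d_{T_\sigma}(P^i)\,v_{T_\sigma}(Q,P^i)$. Then
$$0\le\ell^i(Q)\le v(Q,P^i)\le\ell^i(Q)+\epsilon.$$
Each $\ell^i$ is the expectation of a $[0,1]$-valued function on the leaves of $T_\sigma$. Along a subsequence these leaf functions converge, so $\ell^i$ converges uniformly. Let $\ell_{x,\sigma}(x')$ be the limit at $R(x')$. It has the required form by (F2).

The upper bounds in (6) and (7) follow from $\ell^i(Q)\le v(Q,P^i)$ and Definition 3.2. For the lower bound at $x$, properness gives
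$$\ell^i(P^i)\ge v(P^i,P^i)-\epsilon\ge v(P^i,R(x))-\epsilon,$$
and the right side tends to $g(x)-\epsilon$.

Next, assign two sites $a^{+1}$ and $a^{-1}$ to each of the $bL$ coordinates $a$. For $u$ in the cube, define $x(u)$ by
$$x(u)_{a^{+1}}=\frac{u_a}{3},\qquad x(u)_{a^{-1}}=\frac{2}{3u_a},$$
and give any leftover sites the value $1/2$. The two values in each pair have constant product. Given a chart $\chi$, let $\sigma(\chi)$ begin with
$$a_1^{\iota_1},\dots,a_j^{\iota_j},\ a_j^{-\iota_j},\dots,a_1^{-\iota_1},$$
continue with $a^{+1},a^{-1}$ for each unlisted $a$, and end with the leftover sites. Every prefix product of $x(u)$ in this order is either constant or a constant multiple of a coordinate of $\chi(u)$. Thus $\ell_{x,\sigma(\chi)}(x(u))$ is affine in $\chi(u)$.

Let $\sigma_0$ be the order for the empty chart, and define
$$f(u)=\sup_{x}\ \ell_{x,\sigma_0}(x(u)).$$
This is a supremum of affine functions with values in $[0,1]$ on the cube. It is therefore convex and Lipschitz, and $K_f(1)$ is the whole cube. By (6),
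$$g(x(u))-\epsilon\le f(u)\le g(x(u)).$$
If $y$ is the $\mu$-mixture of $u$ and $u'$ in $\chi$, put $\ell=\ell_{x(y),\sigma(\chi)}$. Then
$$f(y)\le\ell(x(y))+\epsilon=(1-\mu)\ell(x(u))+\mu\ell(x(u'))+\epsilon\le(1-\mu)f(u)+\mu f(u')+2\epsilon,$$
so $f$ is $2\epsilon$-admissible.

Finally, suppose $u,u'\in K_f(\gamma/2)$ differ by more than $1/4$ in some coordinate, and let $y$ be their ordinary midpoint. Both $x(u)$ and $x(u')$ differ from $x(y)$ by more than $1/24$ in some coordinate. So (7) improves the last display by $\gamma$, giving
$$f(y)\le\min f+\gamma/2+2\epsilon-\gamma<\min f,$$
a contradiction. $\square$

### 5.2. Admissible Functions Cannot Grow Slowly

LEMMA 5.5. *If $f$ is $\delta$-admissible of type $(b,\alpha,\beta,W)$, with $b\ge1$, $W\ge3/4$ and $\delta\le\alpha/2$, then $\beta>e^{72}\alpha$.*

PROOF. Let $u$ minimize $f$, and fix a block $A$. Some $u'\in K_f(\beta)$ has $|\bar u'_A-\bar u_A|\ge3/8$, so
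$$\sum_{i\in A}|u'_i-u_i|\ge 3L/8=150.$$
Choose $a\in A$ with $|u'_a-u_a|\ge3/8$. Form a chart that lists the other coordinates $i$ of $A$ first, each with the sign that makes its factor in $\rho$ at least $1$, and lists $a$ last with sign $+1$. Since $|\log(u_i'/u_i)|\ge|u_i'-u_i|/2$, the quantity $\rho$ in (5) is at least $e^{149/2}$.

Let $y$ be the mixture with $\mu=3/\rho$. By (5), $|y_a-u_a|\ge\frac34\cdot\frac38>\frac14$, so $y\notin K_f(\alpha)$. Admissibility gives $\alpha<\mu\beta+\alpha/2$. Hence $\beta>\rho\alpha/6>e^{72}\alpha$. $\square$

### 5.3. Trading a Block for a Logarithm

Let $N_0=120000$.

LEMMA 5.6. *Let $f$ be $\delta$-admissible of type $(b,\alpha,\beta,W)$, with $b\ge2$ and $W\ge3/4$. Suppose $N\ge N_0$, $\beta\le e^N\alpha$ and $\delta\le\alpha N^{-5}$. Then, for some $\alpha'\ge\alpha N^{-5}$, there is a $\delta$-admissible function of type*
$$(b-1,\ \alpha',\ 3N^5\alpha',\ W-1/N).$$

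PROOF. We pick a block that is among the last to become wide, and find a short interval on which $f$ grows almost linearly in that block's mean. We then subtract this linear function and minimize over the block.

*Choosing the block.* Let $\theta$ be the largest of $\alpha,2\alpha,4\alpha,\dots$ for which some block $A$ has width less than $W-1/N$ on $K_f(\theta)$. It exists and satisfies $\alpha\le\theta<\beta$, by the definition of type. Every block has width at least $W-1/N$ on $K_f(2\theta)$.

*Choosing the interval.* For $t\in[1,2]$, let
$$h(t)=\min\{f(u):\bar u_A=t\}-\min f.$$
This function is convex with minimum $0$. The interval $\{h\le\theta\}$ has length less than $W-1/N$, while $\{h\le\beta\}$ has length at least $W$. So $\theta<h\le\beta$ on some open interval $I$ of length $1/(2N)$.

Put $\tau=N^{-4}$. We claim that there are a point $t$ with $t\pm\tau\in I$ and a subgradient $w$ of $h$ at $t$ such that
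$$|w|\ge\theta,\qquad h(t\pm\tau)-h(t)\mp w\tau\le|w|\tau/N.\tag{8}$$

By reflecting $h$, it suffices to prove this when $I$ lies to the right of the minimizers. The right derivative $h'$ is at least $\theta$ on $I$, because each point of $I$ is within distance $1$ of a minimizer. On the left half of $I$ it is at most $4N\beta$. So on that half the nondecreasing function $\log h'$ increases by at most $N+\log(4N)\le2N$.

The left half of $I$ contains $\lceil4N^2\rceil$ consecutive closed intervals of length $2\tau$. Across one of them, $h'$ increases by a factor of at most $e^{1/(2N)}\le1+1/N$. Its midpoint $t$ and the slope $w=h'(t)$ satisfy (8).

*The new function.* Define
$$F(u)=f(u)-\min f-h(t)-w(\bar u_A-t),\qquad\alpha'=|w|\tau/N=|w|N^{-5}.$$
Then $\min F=0$, since $w$ is a subgradient, and $\alpha'\ge\alpha N^{-5}\ge\delta$. Let $\hat f$ be obtained from $F$ by minimizing over the coordinates in $A$. It is continuous and convex, and its sublevel sets are the projections of those of $F$.

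A chart on the remaining blocks is also a chart on the original cube, and it mixes the coordinates in $A$ in the ordinary way. For such charts $F$ satisfies the inequality of Definition 5.2. Applying that inequality at minimizing choices of the coordinates in $A$ shows that $\hat f$ is $\delta$-admissible.

On $K_f(2\theta)$ we have $F\le2\theta+|w|\le3|w|=3N^5\alpha'$. Thus every remaining block has width at least $W-1/N$ on $K_{\hat f}(3N^5\alpha')$.

*The new function has a narrow sublevel set.* Let $Z=\{F\le\alpha'\}$. Take $u,u'\in Z$ and a coordinate $i\notin A$, and choose $a\in A$ with $|u'_a-u_a|\ge|\bar u'_A-\bar u_A|$. Let $y$ be the $\frac12$-mixture in the chart that lists $i$ with sign $\pm1$, followed by $a$ with sign $+1$. By (5),
$$\bar y_A=\frac{\bar u_A+\bar u'_A}{2}\pm\frac{(u'_a-u_a)(u'_i-u_i)}{2L(u_i+u'_i)}.$$
Choose the sign so that the product of the last term with $w$ is nonnegative. Admissibility of $f$ then gives
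$$0\le F(y)\le\alpha'+\delta-\frac{|w|}{8L}\,|\bar u'_A-\bar u_A|\,|u'_i-u_i|.$$
Since $\alpha'+\delta\le2|w|\tau/N$ and $N>288L$, we conclude that
$$|\bar u'_A-\bar u_A|\,|u'_i-u_i|\le\frac{16L\tau}{N}<\frac{\tau}{18}\qquad\text{for all }u,u'\in Z.\tag{9}$$

Suppose two points of $Z$ differ by $\omega>1/4$ in coordinate $i$. By (8), $Z$ also contains two points whose means on $A$ differ by $2\tau$. The convex set
$$\Big\{\Big(\frac{\bar u'_A-\bar u_A}{2\tau},\ \frac{u'_i-u_i}{\omega}\Big):u,u'\in Z\Big\}$$
therefore contains points $(1,p)$ and $(q,1)$. It contains a point whose coordinates have product at least $1/9$ in absolute value: use one of these two if $|p|\ge1/3$ or $|q|\ge1/3$, and their midpoint otherwise. For the corresponding $u$ and $u'$, the left side of (9) is at least $2\tau\omega/9>\tau/18$, a contradiction.

So any two points of $K_{\hat f}(\alpha')$ differ by at most $1/4$ in each coordinate. $\square$

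### 5.4. Bounding the Stakes

PROOF OF THEOREM 5.1. We begin with the lower bound. Take a pair with an $\epsilon$-optimal decision rule and stakes $B=1/\gamma$, and let $b=\lfloor k/800\rfloor\ge2$. Define
$$N_1=\max\{N_0,\log(2B)\},\qquad N_{j+1}=\max\{N_0,\log(3N_j^5)\}\quad(j\ge1).$$
For $N\ge N_0$ we have
$$\log(3N^5)\le\min\{\sqrt N,\ 12\log(N/12)\}.\tag{10}$$
Hence there is a first index $J\ge1$ with $N_J=N_0$. The square root bound in (10) gives
$$\prod_{j=1}^JN_j\le N_1^3,\qquad\sum_{j=1}^J\frac1{N_j}\le\frac3{N_0}<\frac14.\tag{11}$$

Suppose first that $J\ge b$. Then $N_{b-1}/12>10^4>\operatorname{tow}(2)$. By (10), $N_j/12\ge\exp(N_{j+1}/12)$ for $1\le j\le b-2$. Therefore
$$B\ge\log(2B)=N_1\ge\operatorname{tow}(b).$$

Suppose instead that $J<b$. We claim that
$$8\epsilon BN_1^{15}>1.\tag{12}$$
If not, Lemma 5.4 gives a $\delta$-admissible function of type $(b,\alpha,1,1)$, with $\alpha=\gamma/2$ and $\delta=2\epsilon\le\alpha N_1^{-15}/2$.

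Apply Lemma 5.6 successively with $N=N_1,\dots,N_J$. Before step $j$ at least two blocks remain, and the ratio of the two levels is at most $e^{N_j}$ by the definition of $N_j$. By (11), the width stays above $3/4$, and
$$\alpha\prod_{i=1}^{j}N_i^{-5}\ge2\delta\qquad\text{for every }j\le J.$$
So every application is valid. The final function satisfies the hypotheses of Lemma 5.5, but the ratio of its levels is $3N_0^5<e^{60}$. This contradiction proves (12).

Inequality (12) is impossible when $\epsilon=0$. When $\epsilon>0$, either $B\ge1/\epsilon$, or $N_1\le\max\{N_0,\log(2/\epsilon)\}$ and we substitute this in (12). In both cases $B\ge c/(\epsilon\log^{15}(2/\epsilon))$ for an absolute constant $c>0$. This proves the lower bound.

For the first upper bound, note that $\mathcal D_k\subseteq\mathcal P_{30}$. Use Pandora's rule with the scores of Proposition 4.2, shifted and rescaled. The stakes are at most
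$$1250(1+k\,30^{k+1})\lambda_{k+1}\le\lambda_{k+2}.$$
Since $4\lambda_{j+1}\le e^{4\lambda_j}$ and $\lambda_1=e^{O(k)}$, this is at most $\operatorname{tow}(k+\log^*k+O(1))$.

The second upper bound uses the method of Chen et al. With probability $1-\epsilon$, follow Pandora's rule and pay nothing. Otherwise drill one uniformly random site $a$ and pay $B(1-\frac12\|P_a-\mathbf e_{o_a}\|^2)$. Misreporting costs $B\epsilon\|P-Q\|^2/(2k)$ in expectation, so $B=1250k/\epsilon$ suffices. $\square$

When $\epsilon=0$ the lower bound also applies to expected payments. Every leaf has probability at least $10^{-k}$. So if scores are nonnegative and give the incentives of Definition 3.2, the supremum of the truthful expected scores is at least $10^{-k}\operatorname{tow}(\lfloor k/800\rfloor)$. By contrast, the randomized pair above pays at most $1250k$ in expectation for every $\epsilon>0$.

### 5.5. Working with Two Outcomes

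The last site in a search is reached with exponentially small probability, so some growth in the stakes is expected. This effect does not explain the tower, as the following result shows. Its proof is in the appendix.

PROPOSITION 5.7. *Suppose there are two outcomes, success and failure, and all probabilities are at least $1/10$. The rule that drills in decreasing order of predicted probability of success, and stops at the first success, is part of a pair with stakes $2500k\cdot100^k$.*

With two outcomes, tied sites have the same chance of ending the search. A third outcome lets sites be tied while these chances differ, and this is the freedom used in Lemma 5.4.

## 6. CONCLUSION

When sites are independent and every outcome is possible, the uncertainty in a search can replace the decision maker's coin flips. If every site is worth drilling, a single expert can be given strict incentives while the decision maker searches optimally. In our three-outcome problem, however, the required stakes are a tower of height $\Theta(k)$, and no scoring rule substantially improves the $1/\epsilon$ cost of randomization until that cost is itself a tower.

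The lower bound is asymptotic, and we have not optimized the constant $800$. It would be interesting to know whether the height of the tower is $(1+o(1))k$. The proof also relies on exact properness, and it leaves open how much can be saved by tolerating small profitable misreports. Finally, our construction uses independence, and we do not know which families of correlated beliefs admit a similar result.

## Appendix

### A.1. Proof of Theorem 4.1

For each $n\ge m^2$ and each site $a$, relabel the sites so that $a$ is last, and take the rule of Proposition 4.2. Subtract the constant $\Phi_k((n-2)/n)$ from its scores. Call the resulting rule $s^{n,a}$ and its truthful expected score $H^{n,a}$. Let $b_n$ bound the absolute values of the scores of $s^{n,a}$ for all $a$.

Since $0\le G_{k-1}\le1/n$, for $P\in\mathcal P_n$ we have
$$H^{n,a}(P)\le0\ \text{ if }\phi(P_a)\le n-3,\qquad H^{n,a}(P)\ge c_n\ \text{ if }\phi(P_a)\ge n-1,$$
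where $c_n=\Phi_k((n-1)/n)-\Phi_k((n-2)/n)>0$. Choose positive numbers $M_n$ successively so that $M_nc_n>M_jb_j$ for all $m^2\le j<n$, and define
$$g(P)=\max\{M_nH^{n,a}(P):a\in\mathcal A,\ n\ge m^2,\ P\in\mathcal P_n\}.$$

To see that the maximum exists, let $n(P)$ be the least $n\ge m^2$ with $P\in\mathcal P_n$. Some site has $\phi(P_a)\ge n(P)-1$, by minimality or because $\phi\ge m^2$. So some term is at least $M_{n(P)}c_{n(P)}>0$, while all terms with $n\ge n(P)+3$ are nonpositive.

Score the report $P$ by $M_ns^{n,a}$ for a maximizing $(n,a)$. Under any covering plan $T$, a truthful report $Q$ has expected score $g(Q)$. Now let $P\ne Q$, and let $(n,a)$ be the choice made for $P$. If $Q\in\mathcal P_n$, Proposition 4.2 gives
$$v_T(Q,P)<M_nH^{n,a}(Q)\le g(Q).$$
Otherwise $n(Q)>n$, and
$$v_T(Q,P)\le M_nb_n<M_{n(Q)}c_{n(Q)}\le g(Q).\qquad\square$$

### A.2. Proof of Proposition 4.3

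Suppose such a scoring rule exists. Setting $P=Q$ in (4) and exchanging the two plans shows that $v_T(Q,Q)-v_T(Q,P')$ is the same for all plans $T$ that Pandora's rule can select. By (F1), these include every $T_\sigma$.

Choose distinct $x,x'\in[1/3,2/3]^k$ whose coordinates have the same product. Subtracting the invariant expressions for $P'=R(x)$ and $P'=R(x')$ shows that
$$D(y)=v_{T_\sigma}(R(y),R(x))-v_{T_\sigma}(R(y),R(x'))$$
does not depend on $\sigma$.

By (F2), the polynomial $D$ is a linear combination of the prefix products of an order, and also of those of its reverse. The only monomials common to the two lists are $1$ and $y_1\cdots y_k$. Hence $D(x)=D(x')$. But the strict form of (4), with $T=T'$, requires $D(x)>0>D(x')$. $\square$

### A.3. Proof of Proposition 5.7

Order the sites as the report $P$ prescribes. Let $Z_j$ indicate that one of the first $j$ sites is a success. Every $Z_j$ is determined by the observed search. Let $y_j(P)$ be its expectation under $P$, and assign the score
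$$\sum_{j=1}^k\big(2y_j(P)Z_j-y_j(P)^2\big)\in[-k,k].$$

Let $\zeta_j$ be the expectation of $Z_j$ under beliefs $Q$. Truthful reporting puts the best $j$ sites first, so $0\le\zeta_j\le y_j(Q)$. Therefore
$$v(Q,Q)-v(Q,P)=\sum_j\big(y_j(Q)^2-\zeta_j^2+(\zeta_j-y_j(P))^2\big)\ge\sum_j(p_j-q_j)^2,$$
where $p_j$ and $q_j$ are the probabilities, under $P$ and $Q$, that the first $j$ sites in the reported order all fail. Set $p_0=q_0=1$.

If the failure probability of the $j$th site is misreported by $r$ in absolute value, then
$$|p_j-q_j|+|p_{j-1}-q_{j-1}|\ge p_{j-1}r\ge10^{-k}r.$$
The expected loss is thus at least $100^{-k}r^2/2$. Adding $k$ to the scores and multiplying by $1250\cdot100^k$ gives the stated stakes. $\square$
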